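# CLOSED-FORM CONVEX SPLITTING FOR IMAGE RESTORATION WITH MIXED POISSON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total variation infimal convolution (TV-IC) model for mixed Poisson-Gaussian noise is convex, yet its splitting algorithms have relied on inner Newton iterations or on a nonconvex bilinear constraint. We ask whether closed-form subproblems require giving up convexity, and show that they do not. Wherever the ratio $z/v$ is bounded above, the Kullback-Leibler divergence $KL(z,v)$ has an exact representation by two second-order cones and one planar support function, whose proximal map takes two square roots and one logarithm. For the box-constrained TV-IC model, this gives a convex alternating direction method of multipliers (ADMM) without inner iterations. Under a feasibility assumption and a step size bound, it converges to a global minimizer for all penalty parameters, with no smoothing of the total variation. We also prove a general existence theorem. The cone, the support function and its conjugate represent exactly, on a compact convex body, every function with positive definite Hessian that is defined by a regular system of polynomial and logarithmic equations.

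*Mathematics subject classification:* 65K10, 90C25, 94A08.

*Key words:* Mixed Poisson-Gaussian noise, Alternating direction method of multipliers, Kullback-Leibler divergence, Proximal map, Extended formulation.

## 1. Introduction

Images recorded in low light carry both Poisson counting noise and Gaussian read-out noise. The mixture can be handled by a variance-stabilizing transform [13] or by its exact likelihood, which is an infinite series [5]. The TV-IC model of Lanza *et al.* [12] and Calatroni *et al.* [2] instead treats the photon count as a second unknown. The resulting problem is convex, and both arguments of its Kullback-Leibler (KL) term are variables.

Algorithms for this model fall into two groups. Those in the first group keep the convex data term and solve a transcendental equation at every pixel in every iteration. The primal-dual methods of [12, 17] use Newton's method for this purpose, as does the recent method of Qin *et al.* [14]. The second group removes the inner loop by changing variables. Zhang *et al.* [19] introduced a bilinear constraint, and Chen *et al.* [4] added a proximal term to obtain the proximal bilinear constraint ADMM (PBCA), in which every step is explicit even with blur. The reformulated problem is nonconvex. The convergence theorem in [4] needs a smooth regularizer, large penalties and an assumed lower bound on one of the iterates.

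A similar difficulty is known outside imaging. The proximal map of the KL divergence [6] and the projection onto the exponential cone [8] are computed by root finding. Second-order cones have explicit projections and can approximate exponentials and logarithms [1, 7]. They cannot represent them exactly, because they generate only semialgebraic sets. The general representation theorems of Helton and Nie [10] and Scheiderer [15, 16] are likewise confined to semialgebraic sets.

This leads us to ask whether the nonconvexity in [4, 19] is necessary. *Does the TV-IC model have an exact convex splitting whose subproblems have closed forms for every penalty parameter?* We have not found this question in the literature. The answer is yes, and it extends well beyond this model.

- Theorem 3.1 gives such a splitting of $KL(z,v)$ on every sector $z\le Wv$, with two auxiliary variables. Its one new block comes from an involute of a parabola. The box constraint of the TV-IC model supplies an explicit valid $W$.
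- Theorem 3.2 shows that the resulting ADMM converges to a global minimizer for every finite convex regularizer and all penalties, under a feasibility assumption and a step size bound.
- Theorem 4.1 gives such a splitting, on a compact convex body, for every function with positive definite Hessian that is defined by a regular system of polynomial and logarithmic equations. The function itself need not have a closed form.

Our results are theoretical, and we make no claim about running times.

Section 2 recalls the model and the PBCA algorithm. Section 3 constructs the splitting and analyzes the algorithm. Section 4 proves the general theorem, and Section 5 concludes.

## 2. Review of the TV-IC Model and PBCA Algorithm

### 2.1. Review of the TV-IC model

Let $f\in\mathbb R^n$ be the observed image, let $H$ and $L$ be linear operators, and let $\lambda_1,\lambda_2>0$. In the form used in [4], the model is

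$$
\min_{u,v}\ \frac{\lambda_1}{2}\|f-v\|^2+\lambda_2\sum_i KL\big((Hu)_i,v_i\big)+\varphi(Lu)+\delta_U(u)+\delta_V(v). \tag{2.1}
$$

Here $U=[0,M]^n$, $V=[\epsilon,\infty)^n$, and $\delta$ denotes an indicator function. We allow any $\epsilon\ge0$. The divergence is

$$
KL(z,v)=z-v+v\ln(v/z)\qquad(z,v>0),
$$

with $KL(z,0)=z$ for $z\ge0$ and $KL=+\infty$ elsewhere. Total variation corresponds to a discrete gradient $L$ and a sum of norms $\varphi$.

### 2.2. Review of the PBCA algorithm

The PBCA algorithm imposes $Hu=w\cdot v$ and $Lu=y$ with penalties $\rho_1$ and $\rho_2$, and updates $u,v,w,y$ in turn. By [4, Theorem 3.1], its limit points are stationary. The hypotheses include that $\epsilon>0$, that $\nabla\varphi$ is $L_\varphi$-Lipschitz, that $w_i^k\ge c>0$ for all $i,k$, and that

$$
\rho_1>\max\{\sqrt2\lambda_2/(\epsilon c^2),\,1\},\qquad \rho_2>\sqrt2L_\varphi. \tag{2.2}
$$

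For every choice of penalties, the updates use only arithmetic, comparisons, square roots and logarithms. We require the same of a convex reformulation. Recall that $\operatorname{prox}_{\tau g}(x)$ is the minimizer of $\tau g+\frac12\|\cdot-x\|^2$.

**Definition 2.1.** A *closed-form splitting* of a function $F$ on a set $D$ is a representation

$$
F(x)=\min_{a,t}\Big\{t+\sum_{j=1}^{J}g_j(a_j):\ (x,a,t)\in\mathcal A\Big\},\qquad x\in D, \tag{2.3}
$$

where $\mathcal A$ is an affine subspace and the *blocks* $g_j$ are proper, closed and convex. Each $\operatorname{prox}_{\tau g_j}$ must be given, for all $\tau>0$, by one finite formula in the operations listed above.

## 3. Main Algorithm and Convergence Analysis

### 3.1. An exact splitting of the KL divergence

Let $|\cdot|$ denote the Euclidean norm. Our first block is the indicator of the cone

$$
Q=\{(t,y)\in\mathbb R\times\mathbb R^2:|y|\le t\}.
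$$

The projection $P_Q(t,y)$ equals $(t,y)$ if $|y|\le t$, equals $0$ if $|y|\le-t$, and equals $\frac12(t+|y|)(1,y/|y|)$ otherwise.

The second block comes from a union of discs,

$$
C=\{x\in\mathbb R^2:\ |x+(b,0)|\le\operatorname{arsinh}b\ \text{ for some } b\ge0\},
$$

where $\operatorname{arsinh}b=\ln(b+\sqrt{1+b^2})$. This set is convex because $\operatorname{arsinh}$ is concave on $[0,\infty)$. It is closed because $b-\operatorname{arsinh}b\le|x|$ bounds $b$. Its support function is $S(r)=\sup_{b\ge0}(|r|\operatorname{arsinh}b-br_1)$. For $r_1>0$ the supremum is attained at $b=|r_2|/r_1$, so

$$
S(r)=\begin{cases}|r|\operatorname{arsinh}(|r_2|/r_1)-|r_2|,& r_1>0,\\ 0,& r=0,\\ +\infty,&\text{otherwise.}\end{cases} \tag{3.1}
$$

The upper boundary of $C$ is a transcendental curve, but its normals are tangents of the parabola $x_2=-x_1^2/4$. Finding the normal through a given point therefore requires only a quadratic equation.

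**Lemma 3.1.** *Let $\tau>0$ and $x\in\mathbb R^2$, and write $x_2=\varsigma|x_2|$ with $\varsigma=\pm1$. Then*

$$
\operatorname{prox}_{\tau S}(x)=\max\Big\{x_1+\tau b-\frac{\tau\operatorname{arsinh}b}{\sqrt{1+b^2}},\,0\Big\}\,(1,\varsigma b),\qquad b=\frac{\sqrt{x_1^2+4\tau|x_2|}-x_1}{2\tau}, \tag{3.2}
$$

*and $P_C(x)=x-\operatorname{prox}_S(x)$.*

*Proof.* The last statement is Moreau's identity. By homogeneity, $\operatorname{prox}_{\tau S}(x)=\tau\operatorname{prox}_S(x/\tau)$, so we may take $\tau=1$. Then $b\ge0$, $x_1+b\ge0$ and $b(x_1+b)=|x_2|$. Hence

$$
x=(-b,0)+se,\qquad e=\frac{(1,\varsigma b)}{\sqrt{1+b^2}},\qquad s=(x_1+b)\sqrt{1+b^2}\ge0.
$$

If $s\le\operatorname{arsinh}b$, then $x\in C$ and both sides of (3.2) vanish.

Otherwise, put $\bar x=(-b,0)+(\operatorname{arsinh}b)e\in C$. By (3.1),

$$
\langle\bar x,e\rangle=\operatorname{arsinh}b-\frac{b}{\sqrt{1+b^2}}=S(e).
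$$

Thus $e$ is an outer normal of $C$ at $\bar x$. It follows that $P_C(x)=\bar x$ and $\operatorname{prox}_S(x)=(s-\operatorname{arsinh}b)e$, which is (3.2). □

For $h\ge0$, define

$$
e(h)=(\operatorname{sech}h,\tanh h),\qquad c(h)=(-\sinh h,0)+h\,e(h).
$$

Then $|e(h)|=1$, $c(h)\in C$, and

$$
S(e(h))=\langle e(h),c(h)\rangle=h-\tanh h. \tag{3.3}
$$

The logarithm in $S$ is multiplied by $|r|$, whereas the one in $KL$ is multiplied by $v$. Two cone constraints will make these factors equal at the minimum. They are expressed through the linear map

$$
A_0(z,v,r)=\big(v,\ r_1,\ r_2;\ \ 2v+r_2+z,\ r_2-z,\ \sqrt8\,v\big)\in\mathbb R^3\times\mathbb R^3.
$$

**Theorem 3.1.** *Let $W>0$. For all $z\in\mathbb R$ and $v\ge0$,*

$$
KL(z,v)\le z-(1+\ln W)v+2\inf_r\big\{S(r)+r_2:\ A_0(z/W,v,r)\in Q\times Q\big\}. \tag{3.4}
$$

*If $z\le Wv$, then equality holds, and the infimum is attained when it is finite. In particular, $KL$ has a closed-form splitting on $\{0<z\le Wv\}$.*

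*Proof.* Since $v\ln(v/z)=v\ln(Wv/z)-v\ln W$, it suffices to treat $W=1$. The constraints are equivalent to

$$
|r|\le v,\qquad v+z\ge0,\qquad (v+r_2)(v+z)\ge2v^2.
$$

For $v=0$ they say that $r=0$ and $z\ge0$, and the claim follows. For $v>0$ we may assume $v=1$ by homogeneity. The constraints become

$$
|r|\le1,\qquad z>-1,\qquad r_2\ge\frac{1-z}{1+z}.
$$

*Case 1.* $z\le0$. The only possible feasible point is $r=(0,1)$, where $S=+\infty$. Both sides of (3.4) are infinite.

In the remaining cases write $z=e^{-2h}$. The last constraint is $r_2\ge\tanh h$, and we must compare $S(r)+r_2$ with $h$.

*Case 2.* $h<0$. Since $0\in C$, we have $S\ge0$. Hence $S(r)+r_2\ge\tanh h\ge h$.

*Case 3.* $h\ge0$. Every feasible $r$ satisfies $r_2\ge\tanh h$ and $r_1\le\operatorname{sech}h$. The vector

$$
c(h)+(0,1)=(h\operatorname{sech}h-\sinh h,\ h\tanh h+1)
$$

has a nonpositive first entry and a positive second entry. Therefore, by (3.3),

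$$
S(r)+r_2\ge\langle c(h)+(0,1),r\rangle\ge\langle c(h)+(0,1),e(h)\rangle=h.
$$

The feasible point $r=e(h)$ gives equality. □

### 3.2. The convex ADMM algorithm

Let $Z_i=M\sum_j\max\{H_{ij},0\}$, so that $(Hu)_i\le Z_i$ on $U$. Choose $W_i\ge2$ such that

$$
\epsilon W_i\ge Z_i\qquad\text{or}\qquad \lambda_1(f_i-Z_i/W_i)+\lambda_2\ln W_i\ge0. \tag{3.5}
$$

The second condition holds for all large $W_i$. If $f_i>0$, then $W_i=\max\{2,Z_i/f_i\}$ suffices.

Write $x=(u,v,r)$, with one vector $r_i\in\mathbb R^2$ per pixel. Set $(Ax)_i=A_0((Hu)_i/W_i,v_i,r_i)$ and

$$
\Theta(x)=\delta_U(u)+\delta_V(v)+\frac{\lambda_1}{2}\|f-v\|^2+\lambda_2\sum_i\big[(Hu)_i-(1+\ln W_i)v_i+2S(r_i)+2r_{i,2}\big].
$$

We replace (2.1) by the linearly constrained convex problem

$$
\min_{x,q,y}\ \Theta(x)+\delta_{Q^{2n}}(q)+\varphi(y)\qquad\text{s.t.}\quad Ax=q,\quad Lu=y. \tag{3.6}
$$

We apply two-block ADMM to $x$ and $(q,y)$, with multipliers $d_1,d_2$ and penalties $\rho_1,\rho_2$. As in [4], a proximal term cancels the quadratic coupling in the first block. Here it is

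$$
\frac1{2\alpha}\|x-x^k\|^2-\frac{\rho_1}{2}\|A(x-x^k)\|^2-\frac{\rho_2}{2}\|L(u-u^k)\|^2.
$$

Let $g_1,\dots,g_6\in\mathbb R^n$ be the components of $d_1^k+\rho_1(Ax^k-q^k)$. The $x$-subproblem separates, and with element-wise operations its solution is

$$
\begin{aligned}
u^{k+1}&=P_U\Big(u^k-\alpha H^\top\Big(\lambda_2+\frac{g_4-g_5}{W}\Big)-\alpha L^\top\big(d_2^k+\rho_2(Lu^k-y^k)\big)\Big),\\
v^{k+1}&=\max\Big\{\epsilon,\ \frac{v^k+\alpha\big(\lambda_1f+\lambda_2(1+\ln W)-g_1-2g_4-\sqrt8\,g_6\big)}{1+\alpha\lambda_1}\Big\},\\
r^{k+1}&=\operatorname{prox}_{2\alpha\lambda_2S}\big(r^k-\alpha(g_2,\ g_3+g_4+g_5+2\lambda_2)\big).
\end{aligned} \tag{3.7}
$$

The solution of the $(q,y)$-subproblem is

$$
q^{k+1}=P_{Q^{2n}}(Ax^{k+1}+d_1^k/\rho_1),\qquad y^{k+1}=\operatorname{prox}_{\varphi/\rho_2}(Lu^{k+1}+d_2^k/\rho_2). \tag{3.8}
$$

> **Algorithm 3.1: Closed-Form Convex ADMM for the TV-IC Model.**
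>
> **Input:** Arbitrary $x^0,d_1^0,d_2^0$; parameters $\rho_1,\rho_2,\alpha>0$; weights $W_i\ge2$ satisfying (3.5). Set $q^0=Ax^0$ and $y^0=Lu^0$.
>
> For $k=0,1,\dots$
> 1. Compute $x^{k+1}$ from (3.7) and (3.2).
> 2. Compute $q^{k+1}$ and $y^{k+1}$ from (3.8).
> 3. Set $d_1^{k+1}=d_1^k+\rho_1(Ax^{k+1}-q^{k+1})$ and $d_2^{k+1}=d_2^k+\rho_2(Lu^{k+1}-y^{k+1})$.
>
> **Output:** $u^{k+1}$.

Apart from arithmetic and $\operatorname{prox}_{\varphi/\rho_2}$, an iteration takes one logarithm and at most four square roots per pixel. For total variation and its Huber smoothing, $\operatorname{prox}_{\varphi/\rho_2}$ is an explicit shrinkage.

### 3.3. Convergence analysis

**Assumption 3.1.** *The function $\varphi$ is finite and convex, and some $\bar u\in U$ satisfies $(H\bar u)_i>0$ for all $i$.*

For a nonnegative blur with no zero row, $\bar u$ can be a positive constant image.

**Lemma 3.2.** *Suppose that Assumption 3.1 and (3.5) hold. Then (2.1) has a minimizer, and its minimizers are exactly the $(u,v)$-components of the solutions of (3.6).*

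*Proof.* The objective of (2.1) is proper, closed and coercive, so it has a minimizer $(u,v)$. We claim that $z=(Hu)_i$ satisfies $z\le W_iv_i$. This is clear if $z=0$ or $\epsilon W_i\ge Z_i$.

Otherwise, the derivative of the data term in $v_i$ is $\lambda_1(v_i-f_i)+\lambda_2\ln(v_i/z)$. It is strictly increasing, and by (3.5) it is nonpositive at $z/W_i$. Thus $v_i\ge z/W_i$.

By Theorem 3.1, $(u,v)$ extends to a feasible point of (3.6) with the same value. By (3.4), the value of every feasible point of (3.6) is at least the value of its $(u,v)$-component in (2.1). These two facts prove the lemma. □

We use the following result of Chambolle and Pock [3, Theorem 1], with the primal and dual roles exchanged.

**Lemma 3.3.** *Let $\Theta$ and $\Psi$ be proper closed convex functions on finite-dimensional spaces, and let $K$ be linear with $\alpha\|K\|^2<1$. Suppose that $\Theta(x)+\langle Kx,d\rangle-\Psi^*(d)$ has a saddle point. Then the iteration*

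$$
x^{k+1}=\operatorname{prox}_{\alpha\Theta}\big(x^k-\alpha K^\top(2d^k-d^{k-1})\big),\qquad d^{k+1}=\operatorname{prox}_{\Psi^*}(d^k+Kx^{k+1}),
$$

*with $d^{-1}=d^0$, converges to a saddle point.*

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Let $\epsilon\ge0$ and $\rho_1,\rho_2>0$ be arbitrary, and let*

$$
\alpha\max\{16\rho_1,\ \rho_1\|H\|^2+\rho_2\|L\|^2\}<1. \tag{3.9}
$$

*Then the whole sequence generated by Algorithm 3.1 converges, and the limit of $(u^k,v^k)$ is a global minimizer of (2.1).*

*Proof.* Set

$$
Kx=(\sqrt{\rho_1}Ax,\sqrt{\rho_2}Lu),\qquad \Psi(q,y)=\delta_{Q^{2n}}(q)+\varphi(y/\sqrt{\rho_2}),\qquad d=(d_1/\sqrt{\rho_1},\,d_2/\sqrt{\rho_2}).
$$

By the multiplier updates and Moreau's identity, Algorithm 3.1 is the iteration in Lemma 3.3. Moreover,

$$
|A_0(z,v,r)|^2=13v^2+r_1^2+3r_2^2+2z^2+4vr_2+4vz\le16(v^2+|r|^2)+4z^2,
$$

where we used $4vr_2\le v^2/2+8r_2^2$ and $4vz\le2v^2+2z^2$. Since $W_i\ge2$, condition (3.9) gives $\alpha\|K\|^2<1$.

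To obtain a saddle point, take $u=\bar u$, $v_i>\epsilon$ and $z_i=(H\bar u)_i/W_i>0$. Choose $r_{i,2}$ strictly between $v_i(v_i-z_i)/(v_i+z_i)$ and $v_i$, and choose $r_{i,1}>0$ small. Then $\Theta(x)$ is finite and $Ax$ is interior to $Q^{2n}$, so $\Psi$ is continuous at $Kx$. Fenchel duality and Lemma 3.2 now give a saddle point.

By Lemma 3.3, $(x^k,d^k)$ converges to a saddle point, and $(q^k,y^k)$ converges by (3.8). Lemma 3.2 identifies the limit. □

**Remark 3.1.** Compared with [4, Theorem 3.1], this result needs no smoothness of $\varphi$, no assumption on the iterates and no penalty bounds (2.2). It also includes $\epsilon=0$.

## 4. Closed-Form Splitting of General Data Terms

We now show that the blocks $\delta_Q$, $S$ and $\delta_C=S^*$ suffice for a much larger class of functions. Throughout this section, $D\subset\mathbb R^m$ is compact and convex with nonempty interior.

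**Assumption 4.1.** *On a neighborhood of $D$ there is a $C^2$ map $\xi$ into $\mathbb R^N$ whose coordinates include $x_1,\dots,x_m$ and $F(x)$. It satisfies $N-m$ equations $E_i(\xi(x))=0$. Each $E_i$ is either a real polynomial or has the form $\ln\xi_a-\xi_b$ with $\xi_a(x)>0$. The gradients $\nabla E_i(\xi(x))$ are linearly independent for every $x\in D$.*

This covers every expression built from arithmetic, exponentials, logarithms and real powers, provided that denominators do not vanish and that logarithms and powers have positive arguments. One introduces a coordinate and an equation for each operation, which gives a triangular Jacobian. The assumption also covers functions defined through a smooth branch of simple roots of such an expression.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and that $\nabla^2F$ is positive definite on $D$. Then $F$ has a closed-form splitting on $D$ in which every block is $\delta_Q$, $S$ or $\delta_C$.*

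Examples on compact intervals include the logistic loss $\ln(1+e^x)$, the Gamma noise term $x+fe^{-x}$ with $f>0$, and $x^p$ with $x>0$ and any real $p>1$. Another is the reduced TV-IC term

$$
F(z)=\min_{v>0}\Big\{\frac{\lambda_1}{2}(f-v)^2+\lambda_2KL(z,v)\Big\},\qquad z>0,
$$

whose evaluation involves the Lambert function.

The proof has three parts. We first reduce the theorem to a decomposition of the Bregman distance

$$
B(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle.
$$

We then identify terms that may occur in such a decomposition, and finally we decompose $B$. The reduction adapts the factorization principle of [9, 18]. The treatment of polynomial equations follows the idea of Scheiderer's tensor evaluation [15, 16]. The new ingredient is the treatment of the logarithmic equations.

A *kernel* is a real function on $D\times D$. We write $\Delta g=g(x)-g(y)$ and $\psi(t)=e^t-1-t$. Let $\mathcal P$ be the class of kernels

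$$
G(a(x))+G^*(b(y))-\langle a(x),b(y)\rangle, \tag{4.1}
$$

where $G$ is a finite sum of blocks $\delta_Q,S,\delta_C$ acting on separate variables, and $a,b$ are arbitrary maps from $D$ into the domains of $G,G^*$. This class is closed under addition.

**Lemma 4.1.** *If $B\in\mathcal P$, then the conclusion of Theorem 4.1 holds.*

*Proof.* Write $B$ in the form (4.1). Let $\mathcal A$ be the affine hull of the points $\big(x,\,a(x),\,F(x)-G(a(x))\big)$, $x\in D$. For each $y\in D$, these points satisfy the equation

$$
t=F(y)+\langle\nabla F(y),x-y\rangle+G^*(b(y))-\langle a,b(y)\rangle. \tag{4.2}
$$

It is affine in $(x,a,t)$, so it holds on all of $\mathcal A$. If $(x,a,t)\in\mathcal A$ and $x\in D$, then (4.2) with $y=x$ and the Fenchel-Young inequality give $t+G(a)\ge F(x)$. The points that generate $\mathcal A$ give equality. □

**Lemma 4.2.** *Let $p,q,g,\ell$ be real functions on $D$, with $p,q\ge0$ and $\ell$ bounded. Then $\mathcal P$ contains*

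*(a) $p(x)q(y)$ and $p(x)q(y)(\Delta g)^2$;*

*(b) $p(x)\psi(\pm\Delta\ell)$ and $p(y)\psi(\pm\Delta\ell)$.*

*Proof.* (a) Take $G=\delta_Q$, so that $G^*=\delta_{-Q}$. For the first kernel use $a=(p,0,0)$ and $b=(-q,0,0)$. For the second use

$$
a=p\,(g^2+1,\ g^2-1,\ 2g),\qquad b=-\tfrac12q\,(g^2+1,\ 1-g^2,\ -2g).
$$

(b) For $h,k\ge0$ and $t=k-h$, we claim that

$$
\tfrac12\psi(2t)=\big[S(e(h))-\langle e(h),c(k)\rangle\big]+\tfrac12(\sinh k\cosh k-k)\,|e(h)-e(k)|^2+(1-\tanh h)\sinh^2t. \tag{4.3}
$$

Indeed,

$$
\tfrac12|e(h)-e(k)|^2=1-\langle e(h),e(k)\rangle=\frac{\cosh t-1}{\cosh h\cosh k}.
$$

By (3.3), the first two terms on the right of (4.3) therefore add up to

$$
-t+\frac{\sinh k\cosh t-\sinh h}{\cosh h}=-t+\sinh t\,(\cosh t+\tanh h\sinh t).
$$

Adding the third term gives $-t+e^t\sinh t=\frac12\psi(2t)$.

After adding a constant, we may assume $\ell\ge0$. Put $h=\ell(x)/2$ and $k=\ell(y)/2$, and multiply (4.3) by $2p(x)$. The bracket becomes (4.1) with $G=S$, $a(x)=2p(x)e(h)$ and $b(y)=c(k)$. The other terms are sums of kernels of type (a), because $\sinh k\cosh k\ge k$ and

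$$
\sinh^2t=\tfrac14e^{-2h}e^{-2k}(e^{2h}-e^{2k})^2.
$$

Thus $p(x)\psi(-\Delta\ell)\in\mathcal P$. Exchanging $x$ and $y$ replaces $S$ by $\delta_C$ and gives $p(y)\psi(\Delta\ell)\in\mathcal P$. Applying both statements to $-\ell$ gives the remaining signs. □

We say that a kernel has *finite rank* if it is a finite sum of products $p(x)q(y)$ of continuous functions. Let $\mathcal J$ be the space of kernels $\Delta\xi^\top\mathsf M(x,y)\Delta\xi$, where $\mathsf M$ is a symmetric matrix with finite-rank entries. The matrix $\mathsf M$ is not determined by the kernel, and we will use this freedom.

**Lemma 4.3.** *Let $R=\Delta\xi^\top\mathsf M\Delta\xi\in\mathcal J$. If $R(x,y)>0$ for $x\ne y$ and $\mathsf M(y,y)$ is positive definite for all $y\in D$, then $R\in\mathcal P$.*

*Proof.* First consider a finite-rank kernel $\langle p(x),q(y)\rangle$, with continuous vector functions $p,q$, that is positive at $(x_0,y_0)$. Take a small simplex with vertices $p^{(j)}$ and with $p(x_0)$ in its interior. Let $\theta_j(x)$ be the barycentric coordinates of $p(x)$. Then

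$$
\langle p(x),q(y)\rangle=\sum_j\theta_j(x)\,\langle p^{(j)},q(y)\rangle,
$$

and all factors on the right are nonnegative near $(x_0,y_0)$.

If $x_0\ne y_0$, this observation applies to $R$ itself. If $x_0=y_0$, choose a basis $\{c_jc_j^\top\}$ of the symmetric matrices whose sum is $\mathsf M(y_0,y_0)$. Such a basis exists: any basis of this form has a positive definite sum, which a congruence carries to $\mathsf M(y_0,y_0)$. In this basis,

$$
R=\sum_j m_j(x,y)\,\big(\Delta\langle c_j,\xi\rangle\big)^2,
$$

where each $m_j$ has finite rank and $m_j(y_0,y_0)=1$. The observation applies to each $m_j$.

Thus, near every point of $D\times D$, $R$ is a finite sum of kernels of type (a) in Lemma 4.2. By compactness, $D$ has a finite partition into sets $D_i$ such that every $D_i\times D_j$ lies in one of these neighborhoods. Multiply the local decompositions by $1_{D_i}(x)1_{D_j}(y)$ and add them. Every resulting term is still of type (a). □

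*Proof of Theorem 4.1.* We construct $T_1,T_2\in\mathcal P$ such that Lemma 4.3 applies to $B-T_1-T_2$. Write the polynomial equations as $P_i=0$ and the logarithmic ones as $\Lambda_j=\ln w_j-\ell_j=0$, where $w_j,\ell_j$ are coordinates of $\xi$. The gradients of these equations are evaluated at $\xi(y)$. Fix $\kappa>0$ with $B\ge3\kappa|x-y|^2$ on $D\times D$.

**Step 1. Linearizing the equations.** Since $P_i$ vanishes at $\xi(x)$ and $\xi(y)$, Taylor's formula gives

$$
\eta_i:=\langle\nabla P_i,\Delta\xi\rangle=-\Delta\xi^\top\mathsf P_i\Delta\xi\in\mathcal J, \tag{4.4}
$$

where the entries of the symmetric matrix $\mathsf P_i$ are polynomials in $\xi(x),\xi(y)$. For the logarithmic equations,

$$
\langle\nabla\Lambda_j,\Delta\xi\rangle=\frac{\Delta w_j}{w_j(y)}-\Delta\ell_j=\psi(\Delta\ell_j). \tag{4.5}
$$

The range of $\xi'(y)$ has dimension $m$, so it is the common null space of the $N-m$ gradients. The kernel $B$ is a linear form in $\Delta\xi$, and this form vanishes on that range. It is therefore a combination of the gradients, with coefficients continuous in $y$. Hence there are continuous $\mu_j$ such that

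$$
B\equiv\sum_j\mu_j(y)\,\psi(\Delta\ell_j)\pmod{\mathcal J}. \tag{4.6}
$$

**Step 2. Removing the logarithmic terms.** For an integer $k\ge1$, put

$$
T_1=k\sum_j\big[\mu_j^+(y)\,\psi(\Delta\ell_j/k)+\mu_j^-(y)\,\psi(-\Delta\ell_j/k)\big],
$$

where $\mu_j^\pm=\max\{\pm\mu_j,0\}$. Then $T_1\in\mathcal P$ by Lemma 4.2, and $T_1=O(|x-y|^2/k)$ uniformly. Fix $k$ so large that $T_1\le\kappa|x-y|^2$.

Enlarge $\xi$ by the coordinates $s_j=w_j^{1/k}$ and $t_j=1/s_j$, with the polynomial equations $s_j^k-w_j=0$ and $s_jt_j-1=0$. Assumption 4.1 remains valid. From now on, $\mathcal J$ and the list $P_i$ refer to the enlarged system. Applying (4.4) to the new equations gives

$$
\frac{k\,\Delta s_j}{s_j(y)}\equiv\frac{\Delta w_j}{w_j(y)}\equiv-\frac{k\,\Delta t_j}{t_j(y)}\pmod{\mathcal J}.
$$

Consequently, $k\psi(\pm\Delta\ell_j/k)\equiv\pm\psi(\Delta\ell_j)$. By (4.6),

$$
B-T_1=\Delta\xi^\top\mathsf M_1\Delta\xi\in\mathcal J,\qquad B-T_1\ge2\kappa|x-y|^2.
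$$

Letting $x\to y$ shows that $\xi'(y)^\top\mathsf M_1(y,y)\xi'(y)\succeq2\kappa I$ at interior points, and by continuity on all of $D$. Hence there is $\beta>0$ such that

$$
\mathsf M_1(y,y)+\beta\sum_i\nabla P_i\nabla P_i^\top+\beta\sum_j\nabla\Lambda_j\nabla\Lambda_j^\top\succ0\qquad\text{for all }y\in D. \tag{4.7}
$$

Otherwise, letting $\beta\to\infty$ and using compactness would give a point $y$ and a unit vector in the range of $\xi'(y)$ on which the form $\mathsf M_1(y,y)$ is nonpositive.

**Step 3. Supplying the two sums in (4.7).** By (4.4), the matrix

$$
\mathsf M_0=\beta\sum_i\big(\nabla P_i\nabla P_i^\top+\eta_i\mathsf P_i\big)
$$

satisfies $\Delta\xi^\top\mathsf M_0\Delta\xi=0$. On the diagonal $x=y$, it equals the first sum in (4.7).

For the second sum, let $\gamma>0$. Choose a polynomial $\Pi$ such that

$$
0\le\Pi(w)-\ln w\le\gamma,\qquad |\Pi'(w)-1/w|\le\gamma
$$

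on a compact interval in $(0,\infty)$ containing every $w_j(D)$. The functions $\nu_j=\Pi(w_j)-\ell_j$ take values in $[0,\gamma]$. Put

$$
T_2=\beta\sum_j\big[\nu_j(y)\,\psi(\Delta\ell_j)+\nu_j(x)\,\psi(-\Delta\ell_j)\big].
$$

Then $T_2\in\mathcal P$ by Lemma 4.2, and $T_2=O(\gamma|x-y|^2)$. Since $\psi(\Delta\ell_j)+\psi(-\Delta\ell_j)=(\Delta w_j)^2/(w_j(x)w_j(y))$, we have

$$
-T_2=\beta\sum_j\Big[\Delta\nu_j\,\psi(\Delta\ell_j)-\frac{\nu_j(x)\,(\Delta w_j)^2}{w_j(x)w_j(y)}\Big].
$$

Here $\Delta\nu_j=\Pi[w_j(x),w_j(y)]\,\Delta w_j-\Delta\ell_j$. The divided difference $\Pi[\cdot,\cdot]$ is a polynomial, and on the diagonal it equals $\Pi'(w_j(y))=1/w_j(y)+O(\gamma)$. Together with (4.5), this gives $-T_2=\Delta\xi^\top\mathsf M_2\Delta\xi\in\mathcal J$, where

$$
\mathsf M_2(y,y)=\beta\sum_j\nabla\Lambda_j\nabla\Lambda_j^\top+O(\gamma)
$$

uniformly on $D$.

For small $\gamma$, the kernel

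$$
R=B-T_1-T_2=\Delta\xi^\top(\mathsf M_0+\mathsf M_1+\mathsf M_2)\Delta\xi
$$

is at least $\kappa|x-y|^2$. By (4.7) and compactness, its matrix is positive definite on the diagonal. Lemma 4.3 gives $R\in\mathcal P$. Hence $B=R+T_1+T_2\in\mathcal P$, and Lemma 4.1 finishes the proof. □

**Remark 4.1.** The construction also supplies Lagrange multipliers for (2.3). Since $B(x,x)=0$, we have $b(x)\in\partial G(a(x))$. By (4.2), the vector $(-\nabla F(x),b(x),1)$ is normal to $\mathcal A$.

**Remark 4.2.** Assumption 4.1 is close to necessary for these blocks. Any function represented by them is definable in the real exponential field. Outside a set of lower dimension, such a function is locally given by a regular system of exponential polynomial equations [11].

## 5. Conclusions

Closed-form subproblems for the TV-IC model do not require a nonconvex constraint. Two second-order cones and one planar support function per pixel give an exact convex reformulation, to which the standard convergence theory applies. Together with the conjugate block, they also represent every function with positive definite Hessian that is defined on a compact convex body by a regular system of polynomial and logarithmic equations.

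Several questions remain. We do not know whether $KL$ has a closed-form splitting on the whole quadrant, without a bound on $z/v$. Theorem 4.1 is an existence result and gives no bound on the number of blocks. Finally, Algorithm 3.1 stores more variables than the PBCA algorithm and may be poorly scaled when some $W_i$ are large, so its practical speed remains to be tested.
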